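# Replicable Bandits with Stochastic Action Sets: A Sharp $\log^3 T$ Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Deb, Ghai, Singh and Banerjee (2026) gave a $\rho$-replicable algorithm with regret $\widetilde O(d^3\sqrt T/\rho)$ for linear bandits whose action sets change over time and are shared between runs. We determine how far this can be improved when the action sets are i.i.d. from a smooth distribution, where ordinary algorithms have regret $O(\log T)$. For fixed $\rho\le 1/2$ and $T\to\infty$, the local minimax regret of $\rho$-replicable algorithms is $\Lambda\log^3T/\rho^2$, up to universal constants. Here $\Lambda=(\sum_i\sqrt{h_i})^2$, and the $h_i$ are the eigenvalues of the curvature of the regret relative to the Fisher information. The exponent three persists for every $\rho<1$. Thus replicability, which is asymptotically free in multi-armed bandits, changes the growth rate of the regret once actions vary. When the curvature has rank one, which covers every nontrivial instance in dimension two, we also find the exact constant: as $\rho\to0$, the optimal regret is $(1+o(1))\Lambda(\log_2T)^3/(64\pi\rho^2)$.

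## 1 Introduction

Impagliazzo et al. (2022) call a learning algorithm replicable if rerunning it on fresh data, with the same random seed, is likely to reproduce its output exactly. Replicable estimators usually work by rounding, so they trade precision for agreement. Hopkins et al. (2024) showed that this trade is governed by isoperimetry.

Esfandiari et al. (2023) brought the requirement to bandits, where the whole action sequence must be reproduced. Komiyama et al. (2024) showed that it is asymptotically free with finitely many fixed arms: the regret is the usual $O(\log T)$ term plus a lower-order term that contains $\rho$. Deb and Banerjee (2026) determined the dependence on the number of arms up to logarithmic factors. For linear bandits, Deb, Ghai, Singh and Banerjee (2026), cited below as DGSB, let the action set change in every round, with both runs facing the same sets. Their algorithm RepLinUCB rounds a ridge estimate to a randomly shifted grid at the start of each batch, and has regret $\widetilde O(d^3\sqrt T/\rho)$. Deb, Saha et al. (2026) obtain the same rate for linear dueling bandits.

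Changing action sets can make learning easy. When they are random and sufficiently spread out, the optimal regret without replicability is logarithmic (Goldenshluger and Zeevi, 2013; Bastani et al., 2021). We ask how much of this gain survives in the model of DGSB. Their analysis divides the budget $\rho$ among order $\log T$ batches. Next to $\sqrt T$ this division is a minor loss, and it could be an artifact of a union bound. We show that it is unavoidable and that it determines the optimal rate.

Our **main contributions** are as follows.

1. **Lower bound:** In every neighborhood of a smooth instance, every $\rho$-replicable algorithm has regret $\Omega((1-\rho)^4\Lambda\log^3T/\rho^2)$ (Theorem 1). This holds even with two actions per round and with all action sets known in advance.

2. **Matching algorithm:** RepGreedy (Algorithm 1) matches this bound up to a universal constant for $\rho\le1/2$ (Theorem 2). It does not need to know the distribution of the action sets, and it is replicable on every sequence of them.

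3. **Exact constant:** For curvature of rank one, the optimal constant tends to $1/(64\pi)$ as $\rho\to0$ (Theorem 3 and Corollary 4). It is attained by repeatedly halving the cells of a shifted grid, over batches that grow by a factor of four.

**Closest Work.** The lower bounds of Komiyama et al. (2024) and Deb and Banerjee (2026) concern fixed arms, and for fixed gaps their replication cost stays bounded as $T$ grows. The latter paper shows that these costs add across arms. Banihashem et al. (2026) prove that adaptively composing $k$ replicable tasks can cost a factor $k^2$. Our bound has a similar source, but it must add costs across successive refinements of one estimate, built from overlapping data.

Our proofs use several earlier ideas. Locating parameters where the likely output switches goes back to Impagliazzo et al. (2022), and measuring the set of such parameters by its area goes back to Hopkins et al. (2024). The algorithm uses the estimator and batch structure of DGSB, and correlated sampling (Kleinberg and Tardos, 2002; Angel and Spinka, 2019). Its allocation of noise among coordinates parallels one used in private mean estimation (Aumüller et al., 2024).

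## 2 Preliminaries

From here on, $\log$ has base two and $\ln$ is the natural logarithm. Unless stated otherwise, asymptotic notation refers to $T\to\infty$ with everything else fixed.

**Linear Bandits.** The unknown parameter $\theta$ lies in a compact set $\Theta\subset\mathbb R^d$, and a bound $\|\theta\|\le S$ is known. The action sets $A_1,A_2,\dots$ are i.i.d. finite nonempty subsets of the unit ball. In round $t$ the learner sees $A_t$, chooses $a_t\in A_t$, and receives $r_t=\langle a_t,\theta\rangle+\eta_t$. The noises $\eta_t$ are independent standard Gaussians.

Let $f_t(v)=\max_{a\in A_t}\langle a,v\rangle$, and let $g_t(v)$ be the lexicographically first maximizer. Let $\mathrm{gap}_t(v)$ be its lead over the second-best action, or $\infty$ if there is none. The regret is
$$\mathrm{Reg}_T(\theta)=\mathbb E_\theta\sum_{t=1}^T\big(f_t(\theta)-\langle a_t,\theta\rangle\big).$$

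**Smooth Action Sets.** Put $F(v)=\mathbb Ef_t(v)$ and $\Sigma(v)=\mathbb E[g_t(v)g_t(v)^\top]$.

**Assumption 2.1.** On an open set $\mathcal O\supset\Theta$, the function $F$ is twice continuously differentiable and $\Sigma$ is positive definite.

Write $H=\nabla^2F$, and let $h_1(\theta)\ge\dots\ge h_d(\theta)\ge0$ be the eigenvalues of $\Sigma(\theta)^{-1}H(\theta)$. Our complexity measure is
$$\Lambda(\theta)=\Big(\sum_{i=1}^d\sqrt{h_i(\theta)}\Big)^2.$$
For noise variance $\sigma^2$, rescaling multiplies each $h_i$ by $\sigma^2$. Since $F$ is positively homogeneous, $H$ has rank at most $d-1$.

We record some consequences of the assumption. At $v\in\mathcal O$, the one-sided derivatives of $F$ in directions $u$ and $-u$ sum to zero. This sum equals the expected width, along $u$, of the set of maximizers. Hence the maximizer is almost surely unique, and $\nabla F(v)=\mathbb Eg_t(v)$.

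It follows that $\Sigma$ is continuous on $\mathcal O$. Since $\mathrm{gap}_t$ is $2$-Lipschitz and $\Theta$ is compact,
$$\lim_{u\downarrow0}\ \sup_{\theta\in\Theta}\mathbb P\big(\mathrm{gap}_t(\theta)\le u\big)=0.\tag{1}$$
Finally, $F(v)=\langle\nabla F(v),v\rangle$ gives, for $v\in\mathcal O$,
$$\mathbb E\big[f_t(\theta)-\langle g_t(v),\theta\rangle\big]=F(\theta)-F(v)-\langle\nabla F(v),\theta-v\rangle.\tag{2}$$
So $H$ is the curvature of the regret of greedy play, and $\Sigma$ is the information that greedy play collects per round.

**Examples.**

- Let $A_t$ consist of $K\ge2$ independent uniform unit vectors, with $d\ge2$. Then $F(v)$ is a positive multiple of $\|v\|$, and the assumption holds away from the origin.
- Let $A_t=\{x_t,-x_t\}$ for a uniform unit vector $x_t$. At $\|\theta\|=1$ we have $\Lambda=(d-1)^2d\,\mathbb E|x_{t,1}|$, which is of order $d^{5/2}$ and equals $4/\pi$ for $d=2$.
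- Let $A_t=\{0,(1,x_t)/\sqrt2\}$, where $x_t$ has a positive continuous density on $[-1,1]$. This is a one-armed bandit with a covariate. The assumption holds when $|\theta_1|<|\theta_2|$, and $H$ has rank one.

**Replicability.**

**Definition 2.1 (Replicable Bandit).** Run an algorithm twice with the same seed and the same action sets, but with independent noise. It is *$\rho$-replicable on* $N\subset\Theta$ if, for each $\theta\in N$, the two runs choose the same action in all $T$ rounds with probability at least $1-\rho$.

Our lower bounds need this only on average over the action sets. Our algorithm satisfies it for each fixed sequence of action sets, as DGSB require.

## 3 Replicable Regret Lower Bound

The algorithms in the next theorem may depend on $T$, on $N$ and on the distribution of $A_t$. They may also see $A_1,\dots,A_T$ before the first round. The proof is in Appendix A.

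**Theorem 1 (Lower Bound).** *Suppose Assumption 2.1 holds. Let $N\subset\Theta$ be a neighborhood of $\theta_0$ in $\mathbb R^d$, and let $\rho\in(0,1)$. Every sequence of algorithms that are $\rho$-replicable on $N$ satisfies*
$$\liminf_{T\to\infty}\ \sup_{\theta\in N}\frac{\mathrm{Reg}_T(\theta)}{\log^3T}\ \ge\ 10^{-6}\,(1-\rho)^4\,\frac{\Lambda(\theta_0)}{\rho^2}.$$

**Remark 3.1 (Comparison).** DGSB ask whether their multi-armed algorithm can separate $\rho$ from the $\log T$ term, as Komiyama et al. (2024) do. Theorem 1 shows that no algorithm achieves such a separation in their linear model. If $\Lambda(\theta_0)>0$, even a one percent chance of replication rules out regret $o(\log^3T)$. The supremum over $N$ is needed, since always playing $g_t(\theta_0)$ is perfectly replicable and has no regret at $\theta_0$.

**Remark 3.2 (Analysis).** The proof formalizes the following picture. Divide time into $B\asymp\log T$ geometric stages. If the stage ending at time $t$ has regret $x$, its actions locate $\theta$ to accuracy about $\sqrt{x/t}$. The likely action sequences then partition the parameters into small cells, and two runs can disagree within distance $1/\sqrt t$ of a cell boundary. This has probability about $\sqrt{\Lambda/x}$.

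The main step is to show that these probabilities add over the stages, although a stage can reuse earlier boundaries. A total budget of $\rho$ then forces $x\gtrsim\Lambda B^2/\rho^2$ in a typical stage.

## 4 Replicable Greedy Algorithm

The algorithm starts with a coarse replicable estimate $\bar\theta$, obtained from the following result.

**Proposition 4.1 (RepRidge; DGSB, Section 4).** *Fix a design $a_1,\dots,a_n$, let $V=I+\sum_ta_ta_t^\top$, and let $0<3\delta<\rho_0<1$. RepRidge returns the same estimate $\bar\theta$ in two runs with probability at least $1-\rho_0$. With probability at least $1-\delta$,*
$$\|\bar\theta-\theta\|_V\le\Big(\sqrt{\ln\det V+2\ln(1/\delta)}+S\Big)\Big(1+\frac d{\rho_0-2\delta}\Big).$$

In most rounds $\bar\theta$ already identifies the best action, and we estimate $\theta$ from those rounds alone. This discards a vanishing fraction of the information. In return, the later estimates are exactly Gaussian and independent of the randomness used to round them.

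**Algorithm 1: Replicable Greedy (RepGreedy).** The inputs are $T$, $\rho$ and an integer $J\ge2$. Set
$$\epsilon=1/J,\qquad n=\lceil\log^2T\rceil,\qquad\gamma=(\log T)^{-1/8},\qquad t_b=4^bJn.$$
Let $B$ be the number of $b\ge1$ with $t_b<T$. To *abort* means to play the lexicographically first action in all remaining rounds.

1. For $2n$ rounds, use the seed to play a uniformly random action. Compute $\bar\theta$ by RepRidge on the first $n$ rounds, with $\delta=1/T$ and $\rho_0=\epsilon\rho$.

2. Let $\bar F$ and $\bar\Sigma$ be the averages of $f_t$ and $g_t(\bar\theta)g_t(\bar\theta)^\top$ over $n<t\le2n$. Set
$$\bar H_{ij}=\gamma^{-2}\big[\bar F(\bar\theta+\gamma e_i+\gamma e_j)-\bar F(\bar\theta+\gamma e_i)-\bar F(\bar\theta+\gamma e_j)+\bar F(\bar\theta)\big].$$
Abort if $\bar\Sigma$ is singular. Otherwise choose, by a fixed rule, a matrix $W$ such that $W^\top\bar\Sigma W=I$ and $W^\top\bar HW$ is diagonal with nonincreasing entries. Put $\bar h_i=\epsilon+\max\{0,(W^\top\bar HW)_{ii}\}$.

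3. Call a round $t>2n$ *clear* if $\mathrm{gap}_t(\bar\theta)>\gamma$. Play $g_t(\bar\theta)$ if the round is clear or $t\le t_1$. In the other rounds of batch $(t_b,t_{b+1}]$, play $g_t(\bar\theta+W\tilde z_b)$.

4. To compute $\tilde z_b$ after round $t_b$, sum over the clear rounds so far:
$$G_b=\sum W^\top a_ta_t^\top W,\qquad\hat z_b=G_b^{-1}\sum W^\top a_t\big(r_t-\langle a_t,\bar\theta\rangle\big).$$
Abort unless $G_b\succeq(1-\epsilon)t_bI$. Otherwise round $\hat z_b$ to $\tilde z_b$ by one of the following two rules, using the same rule in every batch.

**Gaussian rounding.** Using correlated sampling with fresh shared randomness, draw
$$\tilde z_b\sim\mathcal N\Big(\hat z_b,\ \frac{s^2}{t_b}\,\mathrm{diag}\big(\bar h_i^{-1/2}\big)\Big),\qquad s=\frac{4B}\rho\Big(\sum_i\sqrt{\bar h_i}\Big)^{1/2}.$$

**Nested rounding.** Coordinate $i$ of $\tilde z_b$ is the midpoint of an interval $C_{b,i}$ of length
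$$\ell_{b,i}=\frac{s\,\bar h_i^{-1/3}}{\sqrt{t_b}},\qquad s=\frac{(B+\lceil B/J\rceil)\sum_i\bar h_i^{1/3}}{\sqrt\pi\,(1-\epsilon)^{3/2}\rho}.$$
If $b\equiv1\pmod J$, we *restart*: $C_{b,i}$ is the cell containing $\hat z_{b,i}$ in a grid of spacing $\ell_{b,i}$ with a fresh shared uniform shift. Otherwise we cut $C_{b-1,i}$ at its midpoint and keep the half on the side of $\hat z_{b,i}$.

The following guarantee is proved in Appendix B.

**Theorem 2 (Replicability and Regret of RepGreedy).** *Fix $\rho\in(0,1)$ and $J\ge2$. For $T>3J/\rho$, RepGreedy with either rule is $\rho$-replicable on $\Theta$ for every sequence of action sets. Under Assumption 2.1, uniformly over $\theta\in\Theta$,*
$$\mathrm{Reg}_T(\theta)\le\big(C_\epsilon(\theta)+o(1)\big)\frac{\log^3T}{\rho^2},$$
*where*
$$C_\epsilon(\theta)=\begin{cases}3\Big(\sum_i\sqrt{h_i(\theta)+\epsilon}\Big)^2&\text{for Gaussian rounding,}\\[2ex]\dfrac{(1+\epsilon)^2}{64\pi(1-\epsilon)^3}\Big(\sum_i(h_i(\theta)+\epsilon)^{1/3}\Big)^3&\text{for nested rounding.}\end{cases}$$

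**Remark 4.1 (Optimality).** As $\epsilon\to0$, the first constant tends to $3\Lambda(\theta)$. For $\rho\le1/2$, Theorems 1 and 2 therefore agree up to a factor that does not depend on the dimension, the instance or $\rho$.

**Remark 4.2 (Rounding Geometry).** RepRidge whitens by the design matrix and then treats all directions alike. Giving all coordinates equal variance in Gaussian rounding would replace $\Lambda$ by $d\sum_ih_i$, which can be $d$ times larger. The optimal rounding uses the curvature as well as the design.

**Remark 4.3 (Without Replicability).** Take $\gamma$ to be a small constant and $n$ a large multiple of $\log T$, and omit all rounding. The same analysis gives regret $O(1)$ per batch and $O(\log T)$ in total. Replicability therefore costs a factor of at least order $\log^2T$ within one and the same model.

## 5 Exact Constant for Rank One

Along a line, cell boundaries are points, and we can account for each one exactly. The proof is in Appendix C.

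**Theorem 3 (Sharp Lower Bound).** *Under the hypotheses of Theorem 1,*
$$\liminf_{T\to\infty}\ \sup_{\theta\in N}\frac{\mathrm{Reg}_T(\theta)}{\log^3T}\ \ge\ (1-10\sqrt\rho)\,\frac{h_1(\theta_0)}{64\pi\rho^2}.$$

If $H(\theta_0)$ has rank one, then $\Lambda(\theta_0)=h_1(\theta_0)$. The constant for nested rounding is continuous in $\theta$, and at $\theta_0$ it tends to $h_1(\theta_0)/(64\pi)$ as $\epsilon\to0$. This gives the following consequence.

**Corollary 4 (Exact Constant).** *Suppose Assumption 2.1 holds, $\theta_0$ is interior to $\Theta$, and $H(\theta_0)$ has rank one. Let $\mathcal R_T(r,\rho)$ be the infimum of $\sup_{\|\theta-\theta_0\|\le r}\mathrm{Reg}_T(\theta)$ over algorithms that are $\rho$-replicable on $\Theta$. Then*
$$(1-10\sqrt\rho)\frac{\Lambda(\theta_0)}{64\pi\rho^2}\le\lim_{r\downarrow0}\liminf_{T\to\infty}\frac{\mathcal R_T(r,\rho)}{\log^3T}\le\lim_{r\downarrow0}\limsup_{T\to\infty}\frac{\mathcal R_T(r,\rho)}{\log^3T}\le\frac{\Lambda(\theta_0)}{64\pi\rho^2}.$$

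For two opposite actions on the unit circle and $\|\theta_0\|=1$, the optimal regret in this sense is $\log^3T/(16\pi^2\rho^2)$.

**Remark 5.1 (Nested Grids).** DGSB round on a new grid in every batch, so every boundary carries a new risk of disagreement. Halving the current cell exposes only the new midpoints, which cuts this risk in half. Occasional restarts are still needed, because an early wrong choice of half would otherwise persist. Corollary 4 shows that unequal splits, other batch schedules and deliberate exploration cannot improve the leading constant as $\rho\to0$.

## 6 Conclusion

With smooth stochastic action sets, the regret of replicable linear bandits can be reduced from $\sqrt T$ to order $\Lambda\log^3T/\rho^2$, and no further. The division of the replicability budget over geometric batches is necessary for every algorithm.

Our results assume Gaussian noise and are asymptotic in $T$ for a fixed instance. They do not address the worst-case dependence on $d$ under adversarial action sets. For rank at least two, our universal constants are far apart, and the exact constant appears to require the optimal shapes of nested partitions in higher dimensions. We also leave open the exact dependence on $\rho$ away from zero and the extension to generalized linear rewards.

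## Appendix A: Replicable Regret Lower Bound Proof

### A.1 Setup and Lemmas

This subsection serves both lower bounds. Write $h_i=h_i(\theta_0)$. We may assume that $h_1>0$ and that the limit inferior is finite. Pass to a subsequence of horizons that attains it.

Fix $\epsilon\in(0,1/10]$ and $1\le m\le\operatorname{rank}H(\theta_0)$. Choose a $d\times m$ matrix $W$ with
$$W^\top\Sigma(\theta_0)W=I,\qquad W^\top H(\theta_0)W=\mathrm{diag}(h_1,\dots,h_m).$$
Write $\theta(z)=\theta_0+Wz$ and $|z|_h^2=\sum_{i\le m}h_iz_i^2$. By (1), we can fix $\gamma>0$ with $\|W\|^2\,\mathbb P(\mathrm{gap}_t(\theta_0)\le2\gamma)\le\epsilon/4$.

Let $U=(-\ell/2,\ell/2)^m$, with $\ell$ so small that on the closure of $U$,
$$\theta(z)\in N,\qquad\|Wz\|\le\gamma/2,\qquad W^\top H(\theta(z))W\succeq(1-\epsilon)\,\mathrm{diag}(h_1,\dots,h_m).$$
Let $\mu$ be the uniform probability measure on $U$. It suffices to bound from below
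$$R_T:=\int\mathrm{Reg}_T(\theta(z))\,d\mu(z).$$
Along our subsequence, $R_T=O(\log^3T)$.

Let $\omega$ consist of the seed and all action sets. Given $\omega$, a *path* $\tau$ is a sequence of feasible actions starting in round one, and $\tau[t]$ is its prefix of length $t$. Let $p_\tau(z)$ be the probability, given $\omega$, that a run under $\theta(z)$ begins with $\tau$. The two runs are independent given $\omega$. They therefore agree through round $t$ with conditional probability $\sum_\tau p_\tau(z)^2$, summed over paths of length $t$.

Put $T_0=\lceil\log^4T\rceil$. Call a path *admissible* if, for every $t$ between $T_0$ and its length,
$$\sum_{j\le t}W^\top a_ja_j^\top W\preceq(1+\epsilon)tI.$$

**Lemma A.1 (Low regret limits information).** *For $z\sim\mu$, the path of a run is admissible with probability $1-o(1)$.*

*Proof.* Let $X$ count the rounds with $\mathrm{gap}_t(\theta_0)>2\gamma$ and $a_t\ne g_t(\theta_0)$. Each such round has regret at least $\gamma$ under every $\theta(z)$. Hence $\mathbb EX\le R_T/\gamma=o(T_0)$, and $\|W\|^2X\le\epsilon T_0/4$ with probability $1-o(1)$.

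The matrix in the definition of admissibility is at most
$$\sum_{j\le t}W^\top g_j(\theta_0)g_j(\theta_0)^\top W+\|W\|^2\,\#\{j\le t:\mathrm{gap}_j(\theta_0)\le2\gamma\}\,I+\|W\|^2X\,I.$$
By the strong law of large numbers, with probability $1-o(1)$ the first two terms are at most $(1+\epsilon/4)tI$ and $(\epsilon/2)tI$ for all $t\ge T_0$. ∎

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function.

**Lemma A.2 (Path probabilities vary slowly).** *Let $\tau$ be admissible with length at least $t\ge T_0$. Let $q=p_{\tau[t]}$, or let $q=p_{\tau[s]}-p_{\tau[t]}$ for some $0\le s<t$. Then $q$ is smooth, and*
$$\|\nabla q\|\le\sqrt{(1+\epsilon)t}\;\varphi(\Phi^{-1}(q))\le\sqrt{(1+\epsilon)t}\;q\sqrt{2\ln(1/q)}.$$

*Proof.* Let $y_j=\langle a_j,\theta(z)\rangle+\eta_j$ for $j\le t$, where the $a_j$ are the actions of $\tau$. A run follows $\tau$ exactly as long as its decision rule, applied to $y_1,\dots,y_{j-1}$, returns $a_j$. Thus $q(z)=\mathbb P(y\in E)$ for a set $E$ that does not depend on $z$.

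Differentiating the Gaussian density in a unit direction $u$ gives
$$\partial_uq=\mathbb E\Big[\mathbf 1\{y\in E\}\sum_{j\le t}\langle a_j,Wu\rangle\eta_j\Big].$$
The sum is a centered Gaussian with variance at most $(1+\epsilon)t$. For a standard Gaussian $\xi$ and an event $E'$ of probability $q$, the expectation $\mathbb E[\xi\mathbf 1_{E'}]$ is largest when $E'$ is an upper tail. It then equals $\varphi(\Phi^{-1}(q))$.

For the second inequality, Jensen's inequality gives $\lambda\,\mathbb E[\xi\mid E']\le\lambda^2/2+\ln(1/q)$ for all $\lambda>0$. Optimize over $\lambda$. ∎

**Lemma A.3 (A common path forces regret).** *Fix a deterministic set $\mathcal T\subset[T]$. There is a function $\zeta(z,\omega)\ge0$ with $\mathbb E\int\zeta\,d\mu=O(\log T)$, uniformly in $\mathcal T$, with the following property. For every $\omega$, all feasible actions $(a_t)_{t\in\mathcal T}$, and every finite measure $\nu$ on $U$ with barycenter $c$,*
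$$\int\sum_{t\in\mathcal T}\big(f_t(\theta(z))-\langle a_t,\theta(z)\rangle\big)\,d\nu\ \ge\ \int\Big(\frac{(1-\epsilon)^3|\mathcal T|}2\,|z-c|_h^2-\zeta(z,\omega)\Big)d\nu.$$

*Proof.* The function $\psi_t(z)=f_t(\theta(z))$ is convex and $\|W\|$-Lipschitz. Define
$$X_t(z,c)=\psi_t(z)-\psi_t(c)-\epsilon^{-1}\big[\psi_t(c+\epsilon(z-c))-\psi_t(c)\big].$$
By linearity, $\int\langle a_t,\theta(z)\rangle\,d\nu\le\nu(U)\psi_t(c)$. By Jensen's inequality, the bracket has nonnegative $\nu$-integral. So the left side of the lemma is at least $\int\sum_tX_t(z,c)\,d\nu$.

For fixed $z,c\in U$, the variables $X_t$ are i.i.d. By convexity and the Lipschitz bound, they lie in $[0,M_0]$ for a constant $M_0$. The Hessian bound on $U$ gives
$$\mathbb EX_t(z,c)\ge\tfrac12(1-\epsilon)^2|z-c|_h^2.$$
The claimed inequality therefore holds with
$$\zeta(z,\omega)=\sup_{c\in U}Z(z,c)_+,\qquad Z(z,c)=\sum_{t\in\mathcal T}\big((1-\epsilon)\mathbb EX_t(z,c)-X_t(z,c)\big).$$

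For $\lambda=2\epsilon/M_0$ we have $e^{-\lambda X_t}\le1-(1-\epsilon)\lambda X_t$, and hence $\mathbb Ee^{\lambda Z(z,c)}\le1$. Over a $1/T$-net of $O(T^m)$ values of $c$, the expected maximum of $Z_+$ is thus at most $\lambda^{-1}\ln(1+O(T^m))$. Since $Z$ is $O(T)$-Lipschitz in $c$, passing from the net to $U$ adds $O(1)$. ∎

### A.2 Proof of Theorem 1

Take $m=\operatorname{rank}H(\theta_0)$, and write $\Lambda=\Lambda(\theta_0)$ and $\beta=1-\rho$. Let $T_{-1}=0$, and let $T_j=4^jT_0$ for $0\le j\le B:=\lfloor\log_4(T/T_0)\rfloor$.

For $z\sim\mu$, let $\Delta_j$ be the probability that the two runs first differ in $(T_{j-1},T_j]$. These events are disjoint, so
$$\sum_j\Delta_j\le\rho.$$

**Step 1: Assign a weight to each path.** Fix $1\le b\le B$. In Steps 1 to 3, $\tau$ ranges over admissible paths of length $T_b$. For $0\le j\le b$, put $\delta_{j,\tau}=p_{\tau[T_{j-1}]}-p_{\tau[T_j]}$. Then $p_\tau=1-\sum_j\delta_{j,\tau}$.

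The product $p_\tau\delta_{j,\tau}$ is the probability that the first run follows $\tau$ and the second leaves it in stage $j$. Hence
$$\mathbb E\int\sum_\tau p_\tau\delta_{j,\tau}\,d\mu\le\Delta_j.\tag{3}$$

Define
$$u_j=\beta\,2^{-(b-j+4)},\qquad w_\tau=\Big(1-\sum_{j=0}^b\max\{\delta_{j,\tau},u_j\}\Big)_+^2.$$
The floors $u_j$ will keep the logarithm in Lemma A.2 under control. Since $\sum_ju_j\le\beta/8$,
$$p_\tau^2-\tfrac\beta4\,p_\tau\le w_\tau\le p_\tau^2.$$
Replicability and Lemma A.1 give, for large $T$ and all $b$,
$$\mathbb E\int\sum_\tau w_\tau\,d\mu\ge\beta-o(1)-\beta/4\ge\beta/2.\tag{4}$$

**Step 2: Charge the gradients to first disagreements.** The weights are Lipschitz. Almost everywhere, only indices with $\delta_{j,\tau}>u_j$ contribute to $\nabla w_\tau$. Lemma A.2 therefore gives
$$\|\nabla w_\tau\|\le4p_\tau\sum_{j\le b}\delta_{j,\tau}\sqrt{T_j\ln(1/u_j)}.$$
Let $P_b=\mathbb E\int\sum_\tau\|\nabla w_\tau\|\,d\mu$. Using (3) and $\ln(1/u_j)\le(b-j+4)/\beta$,
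$$\frac{P_b}{\sqrt{T_b}}\le\frac4{\sqrt\beta}\sum_{j\le b}2^{-(b-j)}\sqrt{b-j+4}\;\Delta_j.$$
By concavity, $\sum_{k\ge0}2^{-k}\sqrt{k+4}\le2\sqrt5<4.5$. Put $y_b=(P_b+2m/\ell)/\sqrt{T_b}$. Summing over $b$ gives, for large $T$,
$$\sum_{b=1}^By_b\le\frac{18\rho}{\sqrt\beta}+o(1)\le\frac{20\rho}{\sqrt\beta}.\tag{5}$$

**Step 3: Show that weights with small gradients are spread out.** Let $c_\tau$ be the barycenter of $w_\tau\mu$, ignoring paths whose weight vanishes. Let $D=\mathrm{diag}(\sqrt{h_1},\dots,\sqrt{h_m})$, so that $\operatorname{tr}D=\sqrt\Lambda$. For $R>0$ and $x=z-c_\tau$, consider the Lipschitz vector field
$$\mathcal V(z)=\frac{Dx}{\max\{1,\|Dx\|/R\}}.$$
Its norm is at most $R$. Its divergence is $\sqrt\Lambda$ where $\|Dx\|<R$. Where $\|Dx\|>R$, its divergence is
$$\frac R{\|Dx\|}\Big(\operatorname{tr}D-\frac{x^\top D^3x}{\|Dx\|^2}\Big)\ge0.$$
Integration by parts gives
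$$\sqrt\Lambda\int_{|z-c_\tau|_h<R}w_\tau\,d\mu\le R\int\|\nabla w_\tau\|\,d\mu+R\,\ell^{-m}\int_{\partial U}w_\tau.$$

Since $\sum_\tau w_\tau\le1$, the boundary terms sum to at most $2mR/\ell$. Let $V_b=\mathbb E\sum_\tau\int|z-c_\tau|_h^2\,w_\tau\,d\mu$. By Markov's inequality, the expected weight outside the regions $|z-c_\tau|_h<R$ is at most $V_b/R^2$. With (4), this gives
$$\frac\beta2\le\frac{R\,y_b\sqrt{T_b}}{\sqrt\Lambda}+\frac{V_b}{R^2}.$$
Choosing $R=\beta\sqrt\Lambda/(4y_b\sqrt{T_b})$ yields
$$T_bV_b\ge\frac{\beta^3\Lambda}{64\,y_b^2}.\tag{6}$$

**Step 4: Sum the regret over stages.** Regret is nonnegative in every round, and $w_\tau\le p_\tau$. Apply Lemma A.3 to $\mathcal T=(T_{b-1},T_b]$ and to each measure $w_\tau\mu$. Since $\sum_\tau w_\tau\le1$, this stage contributes to $R_T$ at least
$$\tfrac38(1-\epsilon)^3\,T_bV_b-O(\log T)\ge\tfrac14T_bV_b-O(\log T).$$
By convexity, $\sum_by_b^{-2}\ge B^3/(\sum_by_b)^2$. Together with (5) and (6), this gives
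$$R_T\ge\frac{\beta^4\Lambda B^3}{256\cdot400\,\rho^2}-O(\log^2T).$$
Finally, $B=(\tfrac12-o(1))\log T$ and $8\cdot256\cdot400<10^6$. ∎

## Appendix B: Replicable Greedy Algorithm Proof

### B.1 Proof of Theorem 2

We return to the notation of Algorithm 1 and put $z=W^{-1}(\theta-\bar\theta)$.

Condition on the action sets and on the first $2n$ rounds. This fixes the clear rounds, their actions and all abort decisions. In every batch that is not aborted,
$$\hat z_b\sim\mathcal N(z,G_b^{-1}),\qquad G_b^{-1}\preceq\frac I{(1-\epsilon)t_b}.\tag{7}$$
The sequence $(\hat z_b)$ is independent of the randomness used for rounding.

**Step 1: Replicability.** By Proposition 4.1, the runs obtain the same $\bar\theta$ except with probability $\epsilon\rho$. Suppose they do, and mark quantities from the second run with primes. The runs then share $W$, the $\bar h_i$, the clear rounds and the abort decisions. Their actions agree as long as $\tilde z_b=\tilde z_b'$.

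*Gaussian rounding.* Correlated sampling can be implemented with a shared unit-intensity Poisson process of points $(x,y,u)\in\mathbb R^d\times(0,\infty)^2$. Given a density $p$, return the $x$ of the point with least $u$ among those with $y\le p(x)$. The output has density $p$.

Two densities $p,p'$ give the same output if the first point under $\max\{p,p'\}$ lies under $\min\{p,p'\}$. They therefore disagree with probability at most $\|p-p'\|_1$. For Gaussians with a common covariance, Pinsker's inequality bounds this by the Mahalanobis distance between the means. By (7), batch $b$ disagrees with probability at most
$$\Big(\frac{t_b}{s^2}\sum_i\sqrt{\bar h_i}\ \mathbb E(\hat z_{b,i}-\hat z'_{b,i})^2\Big)^{1/2}\le\frac2s\Big(\sum_i\sqrt{\bar h_i}\Big)^{1/2}=\frac\rho{2B}.$$
The total is at most $\epsilon\rho+\rho/2\le\rho$.

*Nested rounding.* By (7),
$$\mathbb E|\hat z_{b,i}-\hat z'_{b,i}|\le\frac2{\sqrt{\pi(1-\epsilon)t_b}}.$$
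A first disagreement at a halving step requires the midpoint of some cell of the previous level to lie between the two estimates. These midpoints form a uniformly shifted lattice of spacing $2\ell_{b,i}$, independent of the estimates. For coordinate $i$, the probability is therefore at most
$$\frac{\mathbb E|\hat z_{b,i}-\hat z'_{b,i}|}{2\ell_{b,i}}\le\frac{\bar h_i^{1/3}}{s\sqrt{\pi(1-\epsilon)}}.$$
At each of the $\lceil B/J\rceil$ restarts, the spacing is $\ell_{b,i}$ and the bound doubles. By the choice of $s$, these bounds sum over $b$ and $i$ to $(1-\epsilon)\rho$.

**Step 2: Initialization and aborts.** From now on Assumption 2.1 is in force, and all estimates are uniform over $\Theta$.

A uniformly random action has a positive definite second moment. Otherwise all actions would almost surely lie in one hyperplane through the origin, contradicting $\Sigma\succ0$. Hoeffding's inequality and Proposition 4.1 thus give $\|\bar\theta-\theta\|=O(\log^{-1/2}T)$ with probability $1-O(1/T)$.

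Given such a $\bar\theta$, the finitely many averages in line 2 are within $O(\log^{-1/2}T)$ of their means, again with probability $1-O(1/T)$. This error is $o(\gamma^2)$, and $H$ and $\Sigma$ are uniformly continuous near $\Theta$. Hence there is an event $\mathcal G$ of probability $1-O(1/T)$, determined by the first $2n$ rounds, on which
$$\|\bar\theta-\theta\|\le\gamma/2,\qquad\bar\Sigma=\Sigma(\theta)+o(1),\qquad\bar H=H(\theta)+o(1).$$
In particular, $\|W\|=O(1)$ and $\bar h_i=h_i(\theta)+\epsilon+o(1)$ on $\mathcal G$.

Condition on an initial history in $\mathcal G$. By (1), a round is clear with probability $1-o(1)$. So $G_b$ is a sum of $t_b-2n\ge(1-\epsilon/2)t_b$ bounded i.i.d. matrices with mean $I+o(1)$. By Hoeffding's inequality, an abort occurs with probability at most $\sum_be^{-\Omega(t_b)}=o(1/T)$.

The complement of $\mathcal G$ and the aborts therefore contribute $O(1)$ to the regret. The first $t_1$ rounds contribute $O(\log^2T)$.

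**Step 3: Reduce regret to rounding error.** On $\mathcal G$, the action played in a clear round is optimal. So in batch $b$, the regret of each round is at most that of $g_t(\bar\theta+W\tilde z_b)$. Moreover, $A_t$ is independent of the history up to round $t_b$.

For large $T$, we have $W^\top H(v)W\preceq\mathrm{diag}(\bar h_i)$ for all $v$ within a fixed small distance of $\theta$. Use (2) and Taylor's theorem within that distance, and the bound $2S$ outside it. The conditional expected regret of a round is then at most
$$\frac12\sum_i\bar h_i(\tilde z_{b,i}-z_i)^2+O\big(\|\tilde z_b-z\|^4\big).\tag{8}$$

**Step 4: Bound the rounding error.** For Gaussian rounding, (7) gives
$$\mathbb E(\tilde z_{b,i}-z_i)^2=\frac{s^2\bar h_i^{-1/2}+O(1)}{t_b}.$$

For nested rounding, fix $b$ and $i$. Let $e$ be the largest of the errors $|\hat z_{b',i}-z_i|$ from the latest restart through batch $b$. Since $J$ is fixed, (7) shows that the $L^4$ norm of $e$ is $O(t_b^{-1/2})$.

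We claim that $z_i$ is within distance $e$ of $C_{b,i}$. This holds at the restart. If a halving step keeps the side of $z_i$, the distance does not change. Otherwise the cut point lies between $z_i$ and the current estimate, and it is an endpoint of the new interval. The claim follows.

Let $c$ be the midpoint of the level-$b$ grid cell that contains $z_i$. Then $c-z_i$ is uniform on $[-\ell_{b,i}/2,\ell_{b,i}/2]$. If $\tilde z_{b,i}\ne c$, the claim gives both $|c-z_i|\ge\ell_{b,i}/2-e$ and $|\tilde z_{b,i}-z_i|\le\ell_{b,i}/2+e$. In all cases,
$$|\tilde z_{b,i}-z_i|\le|c-z_i|+2e.$$
Since $\ell_{b,i}\sqrt{t_b}$ is of order $B\to\infty$,
$$\mathbb E(\tilde z_{b,i}-z_i)^2\le(1+o(1))\,\ell_{b,i}^2/12.$$

**Step 5: Sum over batches.** Batch $b$ has at most $3t_b$ rounds. Under either rule, $\mathbb E\|\tilde z_b-z\|^4=O(B^4/t_b^2)$. The quartic term in (8) thus contributes $O(B^4/t_1)=O(\log^2T)$ in total.

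Up to a factor $1+o(1)$, the quadratic term contributes at most
$$\frac32Bs^2\sum_i\sqrt{\bar h_i}=\frac{24B^3}{\rho^2}\Big(\sum_i\sqrt{\bar h_i}\Big)^2$$
for Gaussian rounding, and
$$\frac18Bs^2\sum_i\bar h_i^{1/3}=(1+o(1))\frac{(1+\epsilon)^2B^3}{8\pi(1-\epsilon)^3\rho^2}\Big(\sum_i\bar h_i^{1/3}\Big)^3$$
for nested rounding. Substituting $B\le\frac12\log T$ completes the proof. ∎

## Appendix C: Exact Constant Proof

### C.1 Proof of Theorem 3

Use the setup of Appendix A.1 with $m=1$, so that $U$ is an interval of length $\ell$. Write $|C|$ for the Lebesgue measure of $C\subset U$. Put $\alpha=\sqrt\rho$. We may assume $\alpha<1/10$, since the claim is otherwise trivial.

**Step 1: Label parameters by their likely path.** Fix $\omega$. Let $\mathcal D(z)=1-\sum_\tau p_\tau(z)^2$, summed over all paths of length $T$. Replicability gives
$$\mathbb E\int_U\mathcal D(z)\,dz\le\ell\rho.$$

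Let $G$ be the open set of $z\in U$ at which some admissible path of length $T$ has probability greater than $1-\alpha$. This path is unique, and we call it the *label* of $z$. If $z\notin G$, then either $\mathcal D(z)\ge\alpha$, or an inadmissible path has probability greater than $1/2$. By Markov's inequality and Lemma A.1,
$$\mathbb E|G|\ge(1-\alpha-o(1))\,\ell.\tag{9}$$

By Lemma A.2, the distance between points with different labels is bounded away from zero. So $G$ splits into finitely many nonempty open sets $G_0<G_1<\cdots$, each with a constant label, such that consecutive sets have different labels.

We call $Z_j=[\sup G_{j-1},\inf G_j]$ the $j$th *wall*. The walls have disjoint interiors. Let $s_j$ be the larger of $T_0$ and the first round in which the labels of $G_{j-1}$ and $G_j$ differ.

**Step 2: Bound the cost of each wall.** Let $\tau$ be the label of $G_{j-1}$, and put $q=p_{\tau[s_j]}$. The runs disagree if exactly one of them follows this prefix, so $\mathcal D\ge2q(1-q)$.

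Across $Z_j$, the function $q$ passes from at least $1-\alpha$ to at most $\alpha$. It never equals $0$ or $1$, because the Gaussian laws in Lemma A.2 are mutually absolutely continuous. By that lemma, $\Phi^{-1}(q)$ is $\sqrt{(1+\epsilon)s_j}$-Lipschitz. With $a=\Phi^{-1}(1-\alpha)$, a change of variables gives
$$\int_{Z_j}\mathcal D\,dz\ge\frac1{\sqrt{(1+\epsilon)s_j}}\int_{-a}^a2\Phi(x)\Phi(-x)\,dx\ge\frac{2(1-3\alpha)}{\sqrt{\pi(1+\epsilon)s_j}}.$$
For the last inequality, note that the integral over all of $\mathbb R$ is the mean distance between two independent standard Gaussians, which is $2/\sqrt\pi$. Log-concavity gives $\Phi(-a-x)\le2\alpha\Phi(-x)$ for $x\ge0$, so the two tails total at most $4\alpha\sqrt{2/\pi}$.

Put $\mathcal S=\sum_js_j^{-1/2}$. Summing over the walls,
$$\mathbb E\mathcal S\le\frac{\sqrt{\pi(1+\epsilon)}\;\ell\rho}{2(1-3\alpha)}.\tag{10}$$

**Step 3: Express the regret through the walls.** For $t\ge T_0$, let $\Pi_t$ be the partition of $G$ obtained by cutting at the walls with $s_j\le t$. The labels within one cell of $\Pi_t$ agree through round $t$. Put $Q(t)=\sum_{C\in\Pi_t}|C|^3$.

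Insert the walls one at a time, in order of $s_j$. Suppose wall $j$ splits a cell of measure $\lambda_j$ into fractions $x_j$ and $1-x_j$. It lowers the sum of cubes by $\kappa_j=3x_j(1-x_j)\lambda_j^3$. Therefore
$$Q(t)=Q(T)+\sum_{j:\,s_j>t}\kappa_j.\tag{11}$$

Let $n_0=T_0$ and $n_{i+1}=\min\{T,\lfloor(1+\epsilon)n_i\rfloor\}$. This divides $(T_0,T]$ into $O(\log T)$ windows. In the window $(n_i,n_{i+1}]$, apply Lemma A.3 to the restriction of $\mu$ to each cell of $\Pi_{n_{i+1}}$. On such a cell, a run follows the common prefix with probability greater than $1-\alpha$. Also, $\int_C(z-c)^2dz\ge|C|^3/12$ for every measurable $C$ and every $c$. Hence
$$R_T\ge\frac{(1-\alpha)(1-\epsilon)^3h_1}{24\ell}\ \mathbb E\sum_i(n_{i+1}-n_i)\,Q(n_{i+1})-O(\log^2T).$$

Substitute (11) into this sum, and put $T'=T_0/\epsilon$. If $s_j>T'$, the coefficient of $\kappa_j$ is at least $s_j/(1+\epsilon)-T_0\ge(1-2\epsilon)s_j$. The coefficient of $Q(T)$ is $T-T_0$. For large $T$ we conclude that
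$$R_T\ge\frac{(1-\alpha)(1-\epsilon)^3(1-2\epsilon)h_1}{24\ell}\,\mathbb EY-O(\log^2T),\qquad Y:=T\,Q(T)+\sum_{j:\,s_j>T'}\kappa_js_j.\tag{12}$$
In particular, $\mathbb EY=O(\log^3T)$.

**Step 4: Bound the entropy that the walls must create.** Let $\mathcal E(t)=\sum_{C\in\Pi_t}|C|\log(\ell/|C|)$. All its terms are nonnegative.

The cells of $\Pi_T$ with measure above $\log^2T/\sqrt T$ have total measure at most $Y/\log^4T$, whose expectation is $o(1)$. By (9), the remaining cells give
$$\mathbb E\,\mathcal E(T)\ge(1-\alpha-o(1))\frac\ell2\log T.$$

The partition $\Pi_{T'}$ has at most $1+\mathcal S\sqrt{T'}$ cells. Adding $U\setminus G$ as one more cell shows that $\mathcal E(T')\le\ell\log(2+\mathcal S\sqrt{T'})$. By Jensen's inequality and (10), this has expectation $O(\log\log T)$. Thus
$$\mathbb E\big[\mathcal E(T)-\mathcal E(T')\big]\ge(1-\alpha-o(1))\frac\ell2\log T.\tag{13}$$

**Step 5: Combine the bounds.** Wall $j$ increases $\mathcal E$ by $\lambda_j\,\mathrm{Ent}(x_j)$, where $\mathrm{Ent}$ is the binary entropy. The standard inequality
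$$\mathrm{Ent}(x)\le\big(4x(1-x)\big)^{1/2}\le\big(4x(1-x)\big)^{1/3}$$
bounds this increase by $(4\kappa_j/3)^{1/3}$. Equality holds for a split into halves.

Write $\kappa_j^{1/3}=(\kappa_js_j)^{1/3}(s_j^{-1/2})^{2/3}$, and apply Hölder's inequality jointly over $\omega$ and the walls with $s_j>T'$:
$$\mathbb E\big[\mathcal E(T)-\mathcal E(T')\big]\le(4/3)^{1/3}\,(\mathbb EY)^{1/3}\,(\mathbb E\mathcal S)^{2/3}.$$
With (10) and (13), this gives
$$\mathbb EY\ge\frac{(1-\alpha-o(1))^3(1-3\alpha)^2}{1+\epsilon}\cdot\frac{3\ell\log^3T}{8\pi\rho^2}.$$
Insert this into (12), let $T\to\infty$, and then let $\epsilon\to0$. We obtain
$$\liminf_{T\to\infty}\ \sup_{\theta\in N}\frac{\mathrm{Reg}_T(\theta)}{\log^3T}\ge(1-\alpha)^4(1-3\alpha)^2\,\frac{h_1}{64\pi\rho^2}\ge(1-10\sqrt\rho)\,\frac{h_1}{64\pi\rho^2}.\qquad∎$$
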